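# Estimating the mode and other functionals of a density without a mixing rate

Claude

*Autonomous unpublished manuscript*

**Abstract** Estimation of the marginal density of a real-valued stationary sequence is studied when the dependence fades at an unknown, arbitrarily slow rate. No estimator of the mode is consistent for all ψ₂-weakly dependent sequences, even with smooth marginal densities and bounded bivariate densities. Under strong mixing, a kernel estimator with harmonic weights and a logarithmic bandwidth is strongly consistent for every well-separated mode at which the density is continuous. It suffices that the sequence be ergodic with one mixing coefficient below 1/4. The same construction determines which functionals can be estimated, for any family of densities contained in a countable union of compact subsets of $L^1_{\rm loc}$, such as the Hölder densities. A functional that is consistently estimable from countable-state hidden Markov sequences is then strongly consistently estimable from all strongly mixing sequences, and a deterministic condition characterizes these functionals. The main tool is a one-sided Glivenko–Cantelli theorem whose additive error does not depend on the mixing rate.

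**Keywords** Mode · Kernel estimator · Strong mixing · Weak dependence · Universal consistency · Ergodic Hilbert transform

## 1 Introduction

We ask what can be learned about the marginal density of a time series, and about its mode in particular, when no rate is assumed for the decay of dependence.

Parzen (1962) introduced the kernel estimator of the mode for independent data, and Eddy (1980) and Romano (1988) studied its optimal rates. Hwang and Shin (2016) considered it under the ψ-weak dependence of Doukhan and Louhichi (1999). Their Theorems 1(a) and 2(a) and Remark 1 make an unusually strong claim: the dependence coefficients need only tend to zero. Results under the strong mixing condition of Rosenblatt (1956) usually involve a rate. For example, the uniform convergence theory of Hansen (2008) requires polynomial decay, and the median-of-means bounds of Lovas and Tukora (2026) are expressed through the mixing coefficients.

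Without rates, the known results lie on either side of strong mixing. Under ergodicity alone, relative frequencies of intervals converge uniformly (see Adams and Nobel 2010), but ergodic averages have no general speed of convergence (Krengel 1978). Kernel density estimators can then fail (Györfi and Lugosi 1992). In fact every density estimator fails for some ergodic process (Adams and Nobel 1998), although a known bound on the variation of the density restores consistency (Nobel et al. 1998). Under absolute regularity, distant blocks can be coupled with independent ones (Berbee 1979), and uniform laws of large numbers carry over from independent data (Nobel and Dembo 1993). No comparable coupling is available under strong mixing (Dehling 1983).

This paper has three main results, all for real-valued stationary sequences with a marginal density.

First, the rate-free claim cannot hold under ψ₂-weak dependence, for the kernel estimator or for any other (Theorem 1).

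Second, rate-free estimation of the mode is possible under strong mixing. Parzen's estimator fails there too, but it becomes strongly consistent if the $t$th observation receives weight $1/t$ and the bandwidth is logarithmic (Theorem 2). The mode must be well separated and a point of continuity. No joint densities are needed, and mixing can be weakened to ergodicity with one coefficient below 1/4.

Third, we determine all functionals that can be estimated under strong mixing without a rate (Theorem 3). The family of densities is assumed to lie in a countable union of compact subsets of $L^1_{\rm loc}$. For such families, strong mixing allows exactly the same functionals to be estimated as absolute regularity, or as countable-state hidden Markov dependence. Criteria of this general type are known for tests with independent data (Dembo and Peres 1994). We know of no earlier one for strong mixing.

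The positive results rest on one observation. By the $L^2$ bound for the ergodic Hilbert transform (Cotlar 1955), harmonic averages over the past and over the future of any stationary sequence differ by $O_p(1/\log n)$. If past and future are also nearly independent, both averages must be nearly nonrandom. A nonnegative variable that is nearly constant can fall well below its mean, but cannot rise much above it. Slow mixing can therefore hide mass from these averages but cannot create a false peak.

Section 2 gives the dependence conditions, and Sect. 3 the results for the mode. Section 4 treats bandwidth and efficiency. Section 5 contains the characterization, Sect. 6 gives examples, and Sect. 7 concludes. The Appendix contains the one-sided Glivenko–Cantelli theorem and the proofs.

## 2 ψ-weakly dependent and mixing processes

Let $(X_t)_{t\in\mathbb Z}$ be strictly stationary and real-valued, with marginal law $\mu$ and density $f$. Lipschitz constants refer to the $l_1$-norm.

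**Definition 1** (Doukhan and Louhichi 1999) The sequence is *ψ₂-weakly dependent* if there are $\epsilon_r\downarrow0$ such that
$$|\mathrm{Cov}(g_1(X_{i_1},\dots,X_{i_u}),g_2(X_{j_1},\dots,X_{j_v}))|\le4(u+v)\min\{\mathrm{Lip}(g_1),\mathrm{Lip}(g_2)\}\,\epsilon_r$$
for all Lipschitz $g_1,g_2$ bounded by 1 and all $i_1\le\dots\le i_u<i_u+r\le j_1\le\dots\le j_v$.

Hwang and Shin (2016) also assume, for functions of one variable and up to a constant factor,
$$|\mathrm{Cov}(g_1(X_0),g_2(X_r))|\le\mathrm{Lip}(g_1)\mathrm{Lip}(g_2)\,\epsilon_r.\tag{1}$$
Their alternative ψ₁ condition forces the covariances in (1) to be summable. It thus contains a rate condition, and we do not consider it.

The strong mixing coefficients are
$$\alpha(r)=\sup\{|P(A\cap B)-P(A)P(B)|:A\in\sigma(X_t,t\le0),\ B\in\sigma(X_t,t\ge r)\}.$$
They never exceed 1/4, and the sequence is *strongly mixing* if $\alpha(r)\to0$.

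**Definition 2** The sequence satisfies *condition* (M) if it is ergodic and $\alpha(r)<1/4$ for some $r\ge1$.

**Definition 3** The sequence is *hidden Markov* if there is a stationary, irreducible, aperiodic Markov chain $(\xi_t)$ on a finite or countable set such that, given the chain, the $X_t$ are independent with densities $e_{\xi_t}$.

The following implications are standard (see Bradley 2005):
$$\text{hidden Markov}\ \Rightarrow\ \text{absolutely regular}\ \Rightarrow\ \text{strongly mixing}\ \Rightarrow\ \text{(M)}.\tag{2}$$

## 3 Large sample analysis

**Assumption 1**

(C1) $f$ is continuous at $\theta$, and $\sup_{|x-\theta|>\varepsilon}f(x)<f(\theta)$ for every $\varepsilon>0$.

(C2) $K$ is a continuous symmetric probability density, nonincreasing on $[0,\infty)$.

(C3) $h=h_n\to0$, and $h_n\ge(\log n)^{-c_0}$ for some $c_0<1$ and all large $n$.

(C4) The pairs $(X_0,X_r)$, $r\ge1$, have densities. These densities and $f$ are bounded by one constant $C$.

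Write $K_h(x)=K(x/h)/h$. Parzen's estimator $\hat\theta_n$ is a maximizer of $\hat f_n(x)=n^{-1}\sum_{t=1}^nK_h(x-X_t)$.

Let $\mathcal W$ be the class of ψ₂-weakly dependent sequences that satisfy (1), (C1) and (C4), and for which $f$ has bounded derivatives of all orders, $\theta\in[0,1]$ and $f''(\theta)<0$.

**Theorem 1** *Suppose that the estimators $T_n=T_n(X_1,\dots,X_n)$ converge in probability to $\theta$ for every member of $\mathcal W$ with geometrically decreasing $\epsilon_r$. Then there is a Bernoulli shift in $\mathcal W$, with standard normal marginal, for which $T_n$ does not converge in probability to $\theta=0$. In particular, no estimator of the mode is consistent throughout $\mathcal W$.*

*Remark 1* Take the Gaussian kernel and $h=n^{-1/4}$, and maximize $\hat f_n$ over $[-2,2]$. Every member of $\mathcal W$ then meets the hypotheses of Theorems 1(a) and 2(a) of Hwang and Shin (2016). Those two statements therefore need a rate condition in the ψ₂ case.

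Replacing weak dependence by mixing does not repair Parzen's estimator.

**Proposition 1** *Assume* (C2), *$h_n\to0$ and $nh_n^2\to\infty$. There is an absolutely regular sequence with standard normal marginal for which $\hat\theta_n$ does not converge in probability to 0.*

We therefore change the weights. Put $H_n=\sum_{t=1}^n1/t$ and $H_0=0$, and define
$$\mu_n(A)=\frac1{H_n}\sum_{t=1}^n\frac{1_A(X_t)}t,\qquad \tilde f_n(x)=\frac1{H_n}\sum_{t=1}^n\frac{K_h(x-X_t)}t.$$
Let $\tilde\theta_n$ be any maximizer of $\tilde f_n$ on $\mathbb R$.

**Theorem 2** *Assume* (M), (C2) *and* (C3).

(a) *If* (C1) *holds, then $\tilde\theta_n\to\theta$ and $\max\tilde f_n\to f(\theta)$ almost surely.*

(b) *If* (C4) *holds and $f$ is uniformly continuous, then $\sup_x|\tilde f_n(x)-f(x)|\to0$ almost surely.*

*Remark 2* The sequences constructed for Theorem 1 are ergodic. Hence the requirement $\alpha(r)<1/4$ cannot be removed, although it excludes only the largest possible value of the coefficients.

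## 4 Bandwidth and efficiency

The exponent in (C3) cannot exceed 1. Indeed, $\tilde f_n(X_1)\ge K(0)/(h_nH_n)$, so $\max\tilde f_n\to\infty$ whenever $h_n\log n\to0$.

The estimator $\tilde\theta_n$ is inefficient when the dependence is mild, but it can serve as a check on an efficient one. Let $\check\theta_n$ be any estimator, for instance Parzen's with a bandwidth optimized for the mode. Compute $\tilde\theta_n$ with $h_n=(\log n)^{-1/3}$, and put
$$\theta_n^*=\begin{cases}\check\theta_n&\text{if }|\check\theta_n-\tilde\theta_n|\le1/\log\log n,\\ \tilde\theta_n&\text{otherwise.}\end{cases}$$
By Theorem 2, $\theta_n^*$ is strongly consistent under (M), (C1) and (C2). In regular cases the check costs nothing asymptotically.

**Proposition 2** *Assume* (C2) *and $\int|z|K(z)\,dz<\infty$. Let $f$ be Lipschitz, with $f(\theta)-f(x)\ge c_1\min\{(x-\theta)^2,1\}$ for some $c_1>0$. Suppose that, for some $a>0$,*
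$$\sup_x|\mathrm{Cov}(1\{X_0\le x\},1\{X_r\le x\})|=O(r^{-a}).\tag{3}$$
*If $\check\theta_n-\theta=o_p(1/\log\log n)$, then $P(\theta_n^*=\check\theta_n)\to1$.*

Condition (3) holds under any polynomial strong mixing rate. In the setting of Proposition 2, $\theta_n^*$ inherits every limit law of $\check\theta_n$.

## 5 Estimable functionals

Let $\mathcal F$ be a family of densities on $\mathbb R$, and let $T$ map $\mathcal F$ into a metric space with distance $d$. We use the following condition.

(S) $\mathcal F$ is contained in a countable union of compact subsets of $L^1_{\rm loc}(\mathbb R)$.

It holds for the family of all Hölder continuous densities, with arbitrary exponents and constants, and for the family of all densities of bounded variation. No regularity is required of $T$.

**Theorem 3** *Under* (S), *the following statements are equivalent.*

(a) *There are estimators $T_n$ that converge in probability to $T(f)$ for every hidden Markov sequence with marginal density $f\in\mathcal F$.*

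(b) *There are estimators $T_n$ that converge almost surely to $T(f)$ for every sequence that satisfies* (M) *and has marginal density $f\in\mathcal F$.*

(c) *For every $\varepsilon>0$ there is a function $\gamma:\mathcal F\to(0,1]$ with the following property. If $f_1,f_2\in\mathcal F$ and some density $g$ satisfies*
$$g\le(1+\gamma(f_1))f_1\quad\text{and}\quad g\le(1+\gamma(f_2))f_2,$$
*then $d(T(f_1),T(f_2))\le\varepsilon$.*

*The implications* (b)⇒(a)⇒(c) *do not need* (S).

Thus, under (S), the four classes in (2) have the same estimable functionals. For each class, a weakly consistent estimator exists only if a strongly consistent one does.

*Remark 3* The inequality $g\le(1+\gamma)f$ says that $g$ arises from $f$ by deleting a little mass and renormalizing. Stability under such deletions resembles the resilience of Steinhardt et al. (2018). The form of (c) resembles the description of Baire class one functions by Lee et al. (2001).

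## 6 Examples

Call $T$ *estimable* if (b) of Theorem 3 holds. Write $g_j\nearrow f$ if the $g_j$ are densities and $g_j\le(1+\gamma_j)f$ with $\gamma_j\to0$. This implies $\|g_j-f\|_1\le2\gamma_j\to0$.

*Example 1* Assume (S). Suppose that $T$ extends to the densities bounded by a multiple of a member of $\mathcal F$, and that $T(g_j)\to T(f)$ whenever $g_j\nearrow f\in\mathcal F$. Then (c) follows from the triangle inequality. By dominated convergence and Fatou's lemma, the following are estimable:

- $\int f^p$ for $p>0$, if it is finite on $\mathcal F$;
- the entropy, if $\int f|\log f|<\infty$ on $\mathcal F$;
- the Lebesgue measure of $\{f>0\}$, if it is finite on $\mathcal F$;
- the indicator of $\int_Af>0$, for a given Borel set $A$.

*Example 2* Conversely, (c) implies $T(g_j)\to T(f)$ whenever $g_j\nearrow f$ within $\mathcal F$. Let $\mathcal F$ consist of the Lipschitz densities with a unique mode, and let $\varphi$ be the standard normal density.

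Cut notches of half height and vanishing width into $\varphi$ at a point $x_0\ne0$, and renormalize. The resulting $g_j\nearrow\varphi$ satisfy $g_j(x_0)\to\varphi(x_0)/2$. Hence the value $f(x_0)$ is not estimable, although the mode and the maximum of $f$ are. This also shows that (C4) cannot simply be dropped from Theorem 2(b).

*Example 3* Take the same $\mathcal F$ and $g_j(x)=\varphi(x)(1+j^{-1}\tanh x)$. Then $g_j\nearrow\varphi$, and for large $j$ the density $g_j$ has a unique mode different from 0. So no test of $\theta=0$ against $\theta\neq0$ has both error probabilities tending to zero for all hidden Markov sequences with marginal in $\mathcal F$. The same is true of tests of symmetry about 0. A consistent test of the kind that Hwang and Shin (2016) apply to financial returns needs more than mixing, even though estimation of the mode does not.

## 7 Conclusion

Without a rate, ψ₂-weak dependence does not permit consistent estimation of the mode, whereas strong mixing does. For families satisfying (S), the functionals estimable under strong mixing are exactly those that are stable under deletion of mass in the sense of Theorem 3(c). These results concern consistency and give no rate of conv ergence. We do not know whether (a) implies (b) without (S), nor the corresponding characterization under ψ₂-weak dependence.

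## Appendix

### Large sample results for harmonic averages

**Lemma 1** *There is an absolute constant $C_0$ such that, for every stationary sequence, every Borel set $A$ and every $n$,*
$$E\Big(\sum_{t=1}^n\frac{1_A(X_t)-1_A(X_{-t})}t\Big)^2\le C_0\,\mu(A).$$
*Moreover, shifting the sequence by $s$ steps changes $\mu_n(A)$ by at most $s/H_n$.*

**Lemma 2** *Let $\alpha(r)<1/4$. For $i\ge1$, let $Z_i^+$ and $Z_i^-$ take countably many values and be functions of $(X_t)_{t\ge1}$ and of $(X_t)_{t\le-r}$, respectively. If $\sum_iP(Z_i^+\ne Z_i^-)<\infty$, there are an index $I$ and nonrandom $z_i$ such that $P(Z_i^+=z_i\text{ for all }i\ge I)>0$.*

**Theorem 4** *Assume* (M) *and let $0<c<1$. There are nonrandom $\delta_n\to0$, depending on the law of the sequence, such that almost surely, for all large $n$,*

(a) *$\mu_n(J)\le(1+\delta_n)\mu(J)+(\log n)^{-c}$ for every interval $J$;*

(b) *if* (C4) *also holds, $|\mu_n(J)-\mu(J)|\le\delta_n|J|+(\log n)^{-c}$ for every bounded interval $J$, where $|J|$ is its length.*

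*Remark 4* The speed of mixing affects only $\delta_n$ and the time from which the bounds hold. The interval $J=\{X_1\}$ shows that the theorem is false for $c>1$. Applying (a) to half-lines shows that $\mu_n\to\mu$ weakly, almost surely.

### Proofs

The results of the preceding subsection are proved first, since Theorems 2 and 3 depend on them.

*Proof of Lemma 1* Write $E\,1_A(X_0)1_A(X_t)=\int e^{it\omega}\sigma(d\omega)$, where the spectral measure $\sigma$ has total mass $\mu(A)$. The left side of the inequality equals
$$4\int\Big(\sum_{t=1}^n\frac{\sin t\omega}t\Big)^2\sigma(d\omega).$$
These sine sums are bounded uniformly in $n$ and $\omega$ (Zygmund 2002, Chap. II), which proves the first claim.

For $a_t\in\{0,1\}$,
$$\sum_{t=1}^n\frac{a_t-a_{t+1}}t=a_1-\sum_{t=2}^n\Big(\frac1{t-1}-\frac1t\Big)a_t-\frac{a_{n+1}}n\in[-1,1].$$
This proves the second claim for $s=1$, and iteration gives it for all $s$. □

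*Proof of Lemma 2* Choose $I$ so that $e=\sum_{i\ge I}P(Z_i^+\ne Z_i^-)<(1/4-\alpha(r))/2$, and put $Z^\pm=(Z_i^\pm)_{i\ge I}$. If the law of $Z^+$ had no point mass, some Borel set $B$ would satisfy $P(Z^+\in B)=1/2$. Then
$$e\ge P(Z^+\in B,\ Z^-\notin B)\ge\tfrac12(\tfrac12-e)-\alpha(r),$$
contrary to the choice of $I$. □

*Proof of Theorem 4* Fix $r$ with $\alpha(r)<1/4$, and fix $c'\in(c,1)$. Put
$$n_i=\lceil\exp\exp\sqrt i\,\rceil,\qquad L_i=H_{n_i},\qquad\eta_i=L_i^{-c'},\qquad q_i=\lceil\log_2L_i\rceil.$$
Then $L_i\sim e^{\sqrt i}$, $L_{i+1}/L_i\to1$, $q_i=O(\sqrt i)$ and
$$\sum_i\frac i{L_i\eta_i}<\infty.\tag{4}$$

For each $q$, cut $\mathbb R$ at quantiles into $2^q$ intervals of probability $2^{-q}$, in such a way that the partitions are nested. Let $\mathcal A_i$ contain these intervals for $0\le q\le q_i$. Then $|\mathcal A_i|\le4L_i$ and $\sum_{A\in\mathcal A_i}\mu(A)=q_i+1$. Define
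$$V_i^+(A)=\mu_{n_i}(A),\qquad V_i^-(A)=\frac1{L_i}\sum_{t=1}^{n_i}\frac{1_A(X_{-r-t})}t,\qquad\Delta_i=\max_{A\in\mathcal A_i}|V_i^+(A)-V_i^-(A)|.$$
Both parts of Lemma 1 together give
$$E\Delta_i\le\frac{\sqrt{C_0(q_i+1)}+r}{L_i}=O(\sqrt i/L_i).\tag{5}$$

We use the following zero–one law twice. For nonrandom $\mathcal B_i\subset\mathcal A_i$ and nonrandom numbers $v_i(A)$, consider
$$\limsup_i\ \eta_i^{-1}\max_{A\in\mathcal B_i}|V_i^+(A)-v_i(A)|.\tag{6}$$
This variable is shift invariant, by Lemma 1 and $1/L_i=o(\eta_i)$. By ergodicity it is almost surely constant.

Let $y_i(A)$ be a median of $V_i^+(A)$.

*Step 1* We show that
$$\max_{A\in\mathcal A_i}P(|V_i^+(A)-y_i(A)|>4\eta_i)\to0.\tag{7}$$
Let $A_i$ attain the maximum, and put $Z_i^\pm=\lfloor V_i^\pm(A_i)/\eta_i+u\rfloor$. Averaged over $u\in(0,1)$, the probability that $Z_i^+\ne Z_i^-$ is at most $E\Delta_i/\eta_i$. For each $i$, fix a value of $u$ for which this bound holds.

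By (4), (5) and Lemma 2, there are constants $v_i$ such that, with positive probability, $|V_i^+(A_i)-v_i|\le\eta_i$ for all large $i$. The constant in (6), with $\mathcal B_i=\{A_i\}$, is therefore at most 1. Hence $P(|V_i^+(A_i)-v_i|>2\eta_i)\to0$. In particular $|y_i(A_i)-v_i|\le2\eta_i$ for large $i$, and (7) follows.

*Step 2* We show that almost surely the event
$$\Omega_i=\Big\{\max_{A\in\mathcal A_i}|V_i^+(A)-y_i(A)|\le6\eta_i\Big\}$$
occurs for all large $i$. A union bound is not available, so we use the min-wise hashing device of Broder (1997).

For real $u$, let $S^\pm(u)=\{A\in\mathcal A_i:|V_i^\pm(A)-y_i(A)|>u\}$ and $N(u)=|S^+(u)|$. Given an ordering of $\mathcal A_i$, let $Z_i^\pm$ be the first member of $S^\pm(u)$, with $Z_i^\pm=*$ if that set is empty.

Both $S^+(u)$ and $S^-(u)$ lie between $S^+(u+\Delta_i)$ and $S^+(u-\Delta_i)$. The two labels thus agree if $S^+(u-\Delta_i)$ is empty, or if its first member belongs to $S^+(u+\Delta_i)$. For a uniformly random ordering, and given the data, the probability that they disagree is at most
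$$\frac{N(u-\Delta_i)-N(u+\Delta_i)}{N(u-\Delta_i)}\le H_{N(u-\Delta_i)}-H_{N(u+\Delta_i)},$$
where $0/0=0$. The function $u\mapsto H_{N(u)}$ decreases from $H_{|\mathcal A_i|}$ to 0. The right side therefore has integral $2\Delta_iH_{|\mathcal A_i|}$ over $u\in\mathbb R$. By averaging, there are a nonrandom ordering and a nonrandom $u\in(4\eta_i,5\eta_i)$ for which
$$P(Z_i^+\ne Z_i^-)\le2H_{|\mathcal A_i|}E\Delta_i/\eta_i=O\big(i/(L_i\eta_i)\big).$$

By (4), Lemma 2 applies and yields labels $z_i$ with $\liminf_iP(Z_i^+=z_i)>0$. By (7), the largest probability of a label other than $*$ tends to zero. Hence $z_i=*$ for large $i$. With positive probability, then, $\max_A|V_i^+(A)-y_i(A)|\le5\eta_i$ for all large $i$. The constant in (6), with $\mathcal B_i=\mathcal A_i$, is at most 5, which completes Step 2.

*Step 3* Put $\rho_i=P(\Omega_i^c)$, so that $\rho_i\to0$. Since $V_i^+(A)\ge0$,
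$$\mu(A)=EV_i^+(A)\ge(1-\rho_i)(y_i(A)-6\eta_i).$$
On $\Omega_i$ we therefore have $\mu_{n_i}(A)\le\mu(A)/(1-\rho_i)+12\eta_i$ for every $A\in\mathcal A_i$.

Every interval $J$ satisfies $J^-\subset J\subset J^+$, where each of $J^\pm$ is a disjoint union of at most $2(q_i+1)$ members of $\mathcal A_i$ and $\mu(J^+\setminus J^-)\le2/L_i$. Hence, on $\Omega_i$ and uniformly in $J$,
$$\mu_{n_i}(J)\le\frac{\mu(J)}{1-\rho_i}+O(q_i\eta_i).$$
For $n_{i-1}<n\le n_i$ we have $\mu_n(J)\le(L_i/L_{i-1})\mu_{n_i}(J)$ and $q_i\eta_i=o((\log n)^{-c})$. This proves (a).

Under (C4), $EV_i^+(A)^2\le2L_i^{-2}+C|A|^2$ for bounded $A$. The Cauchy–Schwarz inequality on $\Omega_i^c$ gives
$$\mu(A)\le y_i(A)+6\eta_i+\sqrt{\rho_i}\,\big(\sqrt2/L_i+\sqrt C\,|A|\big).$$
Summing over the members of $J^-$, we obtain on $\Omega_i$
$$\mu_{n_i}(J)\ge\mu(J)-\sqrt{C\rho_i}\,|J|-O(q_i\eta_i).$$
For $n_i\le n<n_{i+1}$ we have $\mu_n(J)\ge(L_i/L_{i+1})\mu_{n_i}(J)$. Together with (a) and $\mu(J)\le C|J|$, this proves (b) after $\delta_n$ is enlarged. □

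*Proof of Theorem 2* By (C2), the sets $J_{x,s}=\{y:K((x-y)/h)>s\}$, $0<s<K(0)$, are bounded intervals. We have
$$\tilde f_n(x)=\frac1h\int_0^{K(0)}\mu_n(J_{x,s})\,ds,\qquad\frac1h\int_0^{K(0)}|J_{x,s}|\,ds=1.\tag{8}$$
The first formula also holds with $K_h*f$ and $\mu$ in place of $\tilde f_n$ and $\mu_n$. Choose $c\in(c_0,1)$ with $c>0$. By Theorem 4(a) and (C3), almost surely
$$\tilde f_n\le(1+\delta_n)\,K_h*f+o(1)\quad\text{uniformly on }\mathbb R.$$
Under (C1) we have $f\le f(\theta)$. It follows that $\limsup\max\tilde f_n\le f(\theta)$ and, for every $\varepsilon>0$,
$$\limsup_n\sup_{|x-\theta|\ge2\varepsilon}\tilde f_n(x)\le\sup_{|x-\theta|>\varepsilon}f(x)<f(\theta).$$

By Remark 4 and $h\to0$, the law with density $\tilde f_n$ converges weakly to $\mu$. Hence $\liminf\max\tilde f_n\ge\mu(J)/|J|$ for every bounded open interval $J$. Shrinking $J$ to $\theta$ gives $\liminf\max\tilde f_n\ge f(\theta)$, and (a) follows.

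For (b), Theorem 4(b) and (8) give $\sup|\tilde f_n-K_h*f|\le\delta_n+o(1)$. Uniform continuity gives $\sup|K_h*f-f|\to0$. □

*Proof of Theorem 3* The implication (b)⇒(a) follows from (2).

**(c)⇒(b).** Let $\mathcal C_1\subset\mathcal C_2\subset\cdots$ be compact subsets of $L^1_{\rm loc}$ that cover $\mathcal F$. Averaging over dyadic intervals converges to the identity in $L^1[-k,k]$, uniformly on compact sets. So $[-k,k)$ has a partition into $m_k$ equal intervals whose averaging operator $\Pi_k$ satisfies
$$\int_{-k}^k|\Pi_kf-f|\le1/k\quad\text{for all }f\in\mathcal C_k.$$
Let $k=k(n)\to\infty$ so slowly that $m_k\le(\log n)^{1/4}$ for large $n$. Let $\hat g_n$ equal $\mu_n(A)/|A|$ on each cell $A$ of this partition, and 0 elsewhere. Put
$$b_n=(\log n)^{-1/4}+2/k(n),\qquad b_n'=b_n+1-\int\hat g_n.$$
Suppose that the sequence satisfies (M) and has marginal density $f\in\mathcal F$. By Theorem 4(a) with $c=1/2$ and by Remark 4, almost surely
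$$\int\big(\hat g_n-(1+\delta_n)f\big)_+\le b_n\ \text{ for large }n,\qquad b_n'\to0.\tag{9}$$

Let $\gamma_l$ be the function given by (c) for $\varepsilon=1/l$. We may assume $\gamma_{l+1}\le\gamma_l$. Call $f_1\in\mathcal F$ *$l$-compatible* if
$$\gamma_l(f_1)\ge8b_n'\quad\text{and}\quad\int\big(\hat g_n-(1+\gamma_l(f_1)/2)f_1\big)_+\le b_n.$$
An $(l+1)$-compatible density is also $l$-compatible.

Suppose that $f_1$ and $f_2$ are both $l$-compatible, and let $w$ be the minimum of $\hat g_n$ and the two functions $(1+\gamma_l(f_j)/2)f_j$. Then $\int w\ge1-2b_n'$. Since $8b_n'\le\gamma_l(f_j)\le1$,
$$\frac w{\int w}\le\frac{1+\gamma_l(f_j)/2}{1-2b_n'}\,f_j\le(1+\gamma_l(f_j))f_j,\qquad j=1,2.$$
By (c), $d(T(f_1),T(f_2))\le1/l$.

To define $T_n$, take the largest $l\le n$ for which an $l$-compatible $f_1$ exists, and put $T_n=T(f_1)$. If there is no such $l$, use a fixed value. The histogram $\hat g_n$ has only finitely many possible values, so any choice depending only on $\hat g_n$ is measurable. By (9), for each fixed $l$ the true density is eventually $l$-compatible. From then on $d(T_n,T(f))\le1/l$, which proves (b).

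**(a)⇒(c).** We adapt the locking-sequence argument of Blum and Blum (1975). Let $T_n$ be as in (a), and fix $\varepsilon>0$.

*Step 1: templates.* Fix a countable set $\mathcal D$ of densities that is $L^1$-dense in the set of all densities. A *template* $\kappa$ is a hidden Markov model on finitely many states, with rational transition probabilities and with densities $e_s\in\mathcal D$. Up to relabelling of states there are countably many templates. Let $\pi$ be the stationary law of the chain, and put $f_\kappa=\sum_s\pi_se_s$.

For a density $g$, define
$$e_s^g=e_s\min(1,g/f_\kappa)+\frac{c_s}{\bar c}(g-f_\kappa)_+,\qquad c_s=\int e_s(1-g/f_\kappa)_+,\qquad\bar c=\sum_s\pi_sc_s.$$
Terms containing the factor $e_s$ are zero where $f_\kappa=0$, and the last term of $e_s^g$ is zero if $\bar c=0$. Since $\bar c=\|g-f_\kappa\|_1/2$, each $e_s^g$ is a density, and
$$\sum_s\pi_se_s^g=g,\qquad\sum_s\pi_s\|e_s^g-e_s\|_1\le\|g-f_\kappa\|_1.\tag{10}$$
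The map $g\mapsto e_s^g$ is continuous in $L^1$. This follows from $e_s\le f_\kappa/\pi_s$ when $g\ne f_\kappa$, and from (10) at $g=f_\kappa$.

Let $P_{\kappa,g}$ be the law of the hidden Markov sequence with the chain of $\kappa$ and the densities $e_s^g$. Its marginal density is $g$. We shall use the following bound: for two models with the same chain and densities $e_s,e_s'$, the laws of $n$ consecutive observations are within $n\sum_s\pi_s\|e_s-e_s'\|_1$ in total variation.

*Step 2: locking.* We claim that for each $f\in\mathcal F$ there are a template $\kappa$, an integer $N$ and a number $\gamma_0>0$ such that
$$P_{\kappa,g}\{d(T_n,T(f))>\varepsilon\}\le1/3\quad\text{for all }n\ge N\text{ and all densities }g\le(1+\gamma_0)f.\tag{11}$$
Suppose that this fails for some $f$. Start with a one-state template $\kappa_1$ and $n_0=1$.

Given $\kappa_j$ and $n_{j-1}$, put $p_j=2^{-j}/n_{j-1}$. There are $n_j>n_{j-1}$ and a density $g_j\le f/(1-p_j)$ with
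$$P_{\kappa_j,g_j}\{d(T_{n_j},T(f))>\varepsilon\}>1/3.\tag{12}$$
Write $f=(1-p_j)g_j+p_jr_j$, where $r_j$ is a density. Then $\|g_j-f\|_1\le2p_j$.

Let $\zeta_j$ be an independent stationary chain on $\{0,1\}$. At each step it is redrawn from the Bernoulli$(p_j)$ law with probability $2^{-j}/n_j$, and otherwise it stays where it is. It vanishes at all of the times $1,\dots,n_j$ with probability at least $1-2^{1-j}$.

Form $\kappa_{j+1}$ by adjoining $\zeta_j$ to the chain of $\kappa_j$. Assign the density $e_s^{g_j}$ to the state $(s,0)$ and the density $r_j$ to the state $(s,1)$. Then replace each of these by a member of $\mathcal D$ within $L^1$-distance $2^{-j}/n_j$. Thus $\|f_{\kappa_{j+1}}-f\|_1\le2^{-j}/n_j$.

Since $\sum p_j<\infty$, the joint chain $\xi=(\zeta_1,\zeta_2,\dots)$ lives on the countable set of sequences with finitely many ones. All of its one-step transition probabilities are positive. Regard the density of $\kappa_j$ as a function $e^{(j)}$ of the state of $\xi$. By (10), for $j\ge2$,
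$$E\|e^{(j+1)}-e^{(j)}\|_1\le\|g_j-f_{\kappa_j}\|_1+2p_j+2^{-j}/n_j\le7\cdot2^{-j}/n_{j-1}.$$
Hence the $e^{(j)}$ converge to densities $e$, with $E\|e-e^{(j+1)}\|_1\le7\cdot2^{-j}/n_j$.

The hidden Markov sequence defined by $\xi$ and $e$ has marginal density $f$. In total variation, the law of its first $n_j$ observations is within $7\cdot2^{-j}$ of their law under $\kappa_{j+1}$. The latter is within $2^{-j}+2^{1-j}$ of their law under $P_{\kappa_j,g_j}$. By (12), $T_{n_j}$ misses $T(f)$ by more than $\varepsilon$ with probability at least $1/3-10\cdot2^{-j}$. This contradicts (a), and the claim is proved.

*Step 3: construction of $\gamma$.* Enumerate the pairs $(\kappa,N)$. For $f\in\mathcal F$, let $i(f)$ be the index of a pair satisfying (11), and let $\gamma_0(f)$ be the corresponding number. For each index $i$, with pair $(\kappa,N)$, statement (a) provides $n(f,i)\ge N$ such that
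$$P_{\kappa,g}\{d(T_{n(f,i)},T(f))>\varepsilon\}<1/3\tag{13}$$
when $g=f$. By Step 1, (13) persists for all $g$ in an $L^1$-neighbourhood of $f$. Choose $0<\gamma(f)\le\min\{1,\gamma_0(f)\}$ so small that (13) holds for every $i\le i(f)$ and every density $g\le(1+\gamma(f))f$.

Now let $g\le(1+\gamma(f_j))f_j$ for $j=1,2$, and assume without loss of generality that $i(f_1)\le i(f_2)$. Let $\kappa$ be the template of the pair with index $i(f_1)$, and put $n=n(f_2,i(f_1))$. Under $P_{\kappa,g}$, the estimator $T_n$ is within $\varepsilon$ of $T(f_1)$ with probability at least 2/3, by (11). It is within $\varepsilon$ of $T(f_2)$ with probability at least 2/3, by (13). The two events intersect, so $d(T(f_1),T(f_2))\le2\varepsilon$. Since $\varepsilon$ was arbitrary, (c) holds. □

*Proof of Theorem 1* The diagonal argument follows the pattern of Adams and Nobel (1998).

Let $w(z)$ be the multiple of $z\exp\{-1/(1-z^2)\}1\{|z|<1\}$ whose maximum is 1 and is attained at a positive point. This function is odd and smooth, and its maximizer is unique and nondegenerate. Put $b=\varphi(1)$ and note that $2b>\varphi(0)$. With $x_k=1/2+2^{-k-1}$ and $0<d_k\le2^{-k-3}$, define
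$$J_k=[x_k-d_k,x_k+d_k],\qquad u_k(x)=b\,w((x-x_k)/d_k).$$
The intervals $J_k$ are disjoint and lie in $(1/2,1)$. Also $\int u_k=0$ and $\|u_k\|_1\le d_k$.

As $d_k\to0$, the function $z\mapsto(\varphi+u_k)(x_k+d_kz)$ converges in $C^2[-1,1]$ to $\varphi(x_k)+bw$. For small $d_k$, therefore, the density $\varphi+u_k$ has a unique global maximizer, which is nondegenerate and lies in $J_k$.

Let $\xi_k(t)$, $k\ge1$, be independent stationary sequences of signs. At each step, $\xi_k$ is replaced by a fresh fair sign with probability $q_k\in(0,1)$, and otherwise it is unchanged. Let $U_t$ be independent uniform variables, and let $X_t$ be the $U_t$-quantile of the density
$$\varphi+\sum_k\xi_k(t)u_k.$$
Then $X$ is a causal Bernoulli shift with marginal density $\varphi$, and (C4) holds with $C=1$. Define $X^{(k)}$ in the same way, but with $\xi_k\equiv1$ and without the terms of index greater than $k$. Its marginal density is $\varphi+u_k$.

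We check weak dependence. The event $\{X_t\in J_k\}$ depends only on $U_t$ and has probability at most $d_k$. On this event, $X_t$ depends only on $U_t$ and $\xi_k(t)$. Off $\bigcup_kJ_k$, it depends only on $U_t$. Replace all innovations at times up to $i$ by independent copies. The resulting sequence $X'$ has the law of $X$, is independent of $(X_t)_{t\le i}$, and satisfies
$$E|X_t-X_t'|\le\epsilon_r:=2\sum_kd_k^2(1-q_k)^r\qquad\text{for }t\ge i+r.$$
Here $\epsilon_r\downarrow0$ by dominated convergence. The covariance in Definition 1 is thus at most $v\,\mathrm{Lip}(g_2)\epsilon_r$ in absolute value. Since the law of $X$ is invariant under time reversal, it is also at most $u\,\mathrm{Lip}(g_1)\epsilon_r$. Moreover,
$$\mathrm{Cov}(g_1(X_0),g_2(X_r))=\sum_k(1-q_k)^r\int g_1u_k\int g_2u_k,\qquad\Big|\int g_ju_k\Big|\le\mathrm{Lip}(g_j)\,d_k^2,$$
which gives (1). Hence $X\in\mathcal W$. The same bounds, with finite sums, show that $X^{(k)}\in\mathcal W$ with geometrically decreasing coefficients when $d_k$ is small.

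We now choose the parameters in turn, starting from $n_0=1$. First take $d_k\le2^{-k-3}/n_{k-1}$, small enough that $X^{(k)}\in\mathcal W$ with mode in $J_k$. By hypothesis there is $n_k>n_{k-1}$ with $P(T_{n_k}(X^{(k)})>1/4)\ge1/2$. Then take $q_k$ with $(1-q_k)^{n_k}\ge1/2$.

With probability at least 1/4, and independently of the other signs, $\xi_k(t)=1$ for $1\le t\le n_k$. The terms of index greater than $k$ change the law of $n_k$ observations by at most $n_k\sum_{l>k}d_l\le2^{-k}$ in total variation. Therefore
$$P(T_{n_k}(X)>1/4)\ge1/8-2^{-k},$$
although the mode of $X$ is 0. □

*Proof of Proposition 1* Choose increasing $n_k\ge4^k$ with $h_{n_k}\le4^{-k}$, and put $\ell_k=\lfloor2^{-k}n_k\rfloor$. Fix $0<a<\int_2^3\varphi$. Divide time by a stationary renewal process. Each cycle is of type $k\ge1$, with length $\ell_k$, with probability $a/n_k$. Otherwise it is a short cycle of length 1. The mean length is at most $1+a$, and the probability $p$ that a given time lies in a long cycle is at most $a$.

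The sequence is constant on each cycle, and the values are independent given the cycles. In long cycles the value has density $g_1$, which is $\varphi$ conditioned on $[2,3]$. In short cycles it has density $g_0=(\varphi-pg_1)/(1-p)$. The marginal density is then $\varphi$. The sequence is a function of a stationary aperiodic Harris chain, and so it is absolutely regular (Bradley 2005).

With probability tending to one, the first $\lfloor n_k/4\rfloor$ cycles that start after time 0 all start by time $n_k/2$. With probability tending to $1-e^{-a/4}$, one of them is of type $k$. When both events occur, $\max\hat f_{n_k}\ge K(0)2^{k-1}$.

On $[-1,1]$, the long cycles contribute at most $K(1/h)/h\to0$ to $\hat f_n$. The short cycles contribute at most a kernel estimator based on $n$ independent observations from $g_0$. By the analogue of (8) and Kolmogorov's bound for the empirical distribution function, that estimator is at most $\|g_0\|_\infty+O_p(1/(h\sqrt n))=O_p(1)$. Hence $\liminf_kP(|\hat\theta_{n_k}|>1)>0$. □

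*Proof of Proposition 2* We may assume $a<1$. We have $\sum_{t\ge s}(1+t-s)^{-a}/t=O(s^{-a})$, and so $\sum_{s,t\ge1}(1+|s-t|)^{-a}/(st)<\infty$. By (3), $\mathrm{Var}\,\mu_n((-\infty,x])=O(H_n^{-2})$ uniformly in $x$. Using $m$ equally spaced quantiles and monotonicity,
$$E\sup_x|(\mu_n-\mu)((-\infty,x])|\le1/m+O(\sqrt m/H_n).$$
For $m=\lceil H_n^{2/3}\rceil$ this is $O(H_n^{-2/3})$. By (8) and the Lipschitz condition,
$$\sup|\tilde f_n-f|=O_p(H_n^{-2/3}/h+h)=O_p((\log n)^{-1/3}).$$
Since $f(\theta)-f(\tilde\theta_n)\le2\sup|\tilde f_n-f|$, we obtain $\tilde\theta_n-\theta=O_p((\log n)^{-1/6})$. Thus $|\check\theta_n-\tilde\theta_n|=o_p(1/\log\log n)$. □
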